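\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\usepackage{enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\bL}{\boldsymbol{\mathcal{L}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\EE}{\mathbb{E}}
\begin{document}

\title{Secretive Coded Caching with Reusable Shared Caches and Unit Keys: Exact Corner Points for Uniform Profiles and Large Libraries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{secretive coded caching} with shared caches, $K$ users are attached to $\Lambda$ helper caches of size $M$, each user holds a private key, and no user may learn anything about a file that it did not request. For $N$ files and equally loaded helpers, Meel and Rajan achieve the rate $K/(t+1)$ whenever $t=\Lambda M/(M+N)$ is an integer, and they ask whether their scheme is optimal. We prove that this rate is exactly optimal in the limit $N\to\infty$, for every fixed $K$, $\Lambda$ and integer $t$, among all schemes that share two properties with theirs. First, each key has the minimum size of one file, and the keys are independent of the files and of the helper contents. Second, the helper caches can be \emph{reused} for any number of deliveries with fresh keys. The helper placement, the encoder and the decoders are otherwise arbitrary: they may be nonlinear and may mix the files. Under the same assumptions and in the same limit, the corner points of the scheme are within a factor of two of optimal for every association profile. The proof also applies without secrecy. There it shows that, as $N\to\infty$, no placement improves on the corner points of Maddah-Ali and Niesen as long as each user decodes by adding a function of its cache to a function of the broadcast.
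\end{abstract}

\section{Introduction}\label{sec1}
\IEEEPARstart{C}{oded} caching, introduced by Maddah-Ali and Niesen \cite{MN}, turns storage near the users into multicasting opportunities. If every piece of the library is stored in $t$ caches, then every transmission can serve $t+1$ users. A basic question is whether a cleverer placement can do better when the library is large. The answer is negative for uncoded placement \cite{WTP,YMA1}, and a corresponding optimality result holds when several users share each cache \cite{PUE}. For arbitrary placement, the bounds of \cite{YMA2} determine the rate within a factor of about $2$, and exactly for large libraries and at most five users.

The question is more pressing in \emph{secretive} coded caching \cite{RPKP}, where a user must learn nothing about the files that it did not request. A cache can then hold no part of a file in the clear, so the converses for uncoded placement do not apply. Meel and Rajan \cite{MR} studied this problem for shared caches. Their helper caches store secret shares of the files, and each user privately holds a key of the size of one file. They left open whether their scheme is optimal, and asked for an information-theoretic lower bound.

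Peter \emph{et al.} \cite{PNR} gave a cut-set bound for this network, with a gap of at most a factor $\Lambda$, the number of helpers, when there are at least twice as many files as users. For dedicated caches, \cite{RPKP} has a gap of $16$ when there are at least as many files as users. Fang \emph{et al.} found the two end points of the dedicated-cache tradeoff \cite{FLK1}, the whole tradeoff for three users \cite{FLK2}, and a gap of $9/2$ when the demands are private as well \cite{FLK3}. In distributed storage, Tian \cite{Tian} recently removed the linearity assumption from the converse for a family of exact-repair codes. Each repair message there is a function of one node, whereas a cache may mix all the files. We know of no earlier caching converse that leaves the placement unrestricted and is tight at every corner point for any number of caches.

We obtain such a converse from one additional requirement. Filling the helpers costs an amount proportional to the size of the library, while one delivery saves at most one file per user. With a large library, the helpers are worth filling only if they serve many deliveries. We therefore ask that secrecy persist when deliveries are repeated with fresh keys, and call such schemes \emph{reusable}. The schemes of \cite{MR} and \cite{PNR} are reusable. The earlier lower bounds do not assume reuse, and ours does. Our contributions all concern the limit of many files:
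\begin{itemize}
\item For reusable schemes with unit keys that are independent of the files and the helper contents, we prove a lower bound for every association profile and every memory size. The helper placement is arbitrary.
\item Within this class, the scheme of \cite{MR} is exactly optimal at all its corner points for the uniform profile. For any other profile its corner points are within a factor of $2$ of optimal. We also find exact optimal rates when some helpers are idle and the rest are equally loaded.
\item Without secrecy, the corner points of \cite{MN} are optimal under arbitrary placement for a class of decoders that includes all additive ones.
\end{itemize}

Section \ref{sec2} describes the model. Section \ref{sec3} develops the converse, and Section \ref{sec4} derives the main results from it. Section \ref{sec5} lists what remains open.

\section{Problem Setup}\label{sec2}
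A server holds $N$ independent files $W=(W^1,\dots,W^N)$, each uniform on $B$ bits. It is connected to $K\le N$ users by an error-free broadcast link, and there are $\Lambda$ helper caches. All random variables take finitely many values, and \emph{all entropies are in units of $B$ bits}. We write $[n]=\{1,\dots,n\}$. As in \cite{MR}, there are four phases.
\begin{enumerate}[a)]
\item \textit{Helper Cache Placement Phase:} The server stores $Z_\lambda$ in helper $\lambda$, with $H(Z_\lambda)\le M$. The tuple $Z=(Z_1,\dots,Z_\Lambda)$ is an arbitrary randomized function of $W$.
\item \textit{User-to-Cache Assignment Phase:} Each user $k$ attaches to one helper $\lambda_k$. The numbers of users at the helpers, sorted as $\cL_1\ge\dots\ge\cL_\Lambda$, form the \emph{profile} $\bL$. Phase a) may depend on the profile, but not on the association itself.
\item \textit{User Cache Placement Phase:} User $k$ privately receives a key $T_k$ with $H(T_k)\le1$. The keys may be correlated with each other. They are fresh, that is, jointly independent of $W$, $Z$ and everything generated earlier.
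\item \textit{Delivery Phase:} For the demand vector $\bd=(d_1,\dots,d_K)$, the server broadcasts $X_\bd$, an arbitrary randomized function of what it knows. We require
\begin{equation}\label{dec}
H(W^{d_k}\mid Z_{\lambda_k},T_k,X_\bd)=0,\quad k\in[K].
\end{equation}
\end{enumerate}
A key of one file is the size used in \cite{MR}, and it is the smallest possible when a helper is shared \cite{PNR}. Only demand vectors with distinct entries will be needed, and $\mathcal D$ denotes the set of them.

One run of phases b)--d) is a \emph{session}. A scheme is \emph{reusable} if, after a single run of phase a), any finite sequence of sessions is secretive. Precisely, let $\mathbf X$ be the list of all their broadcasts. A user $k$ who takes part in one session, with key $T_k$ and demand $d_k$, and who overhears the others must satisfy
\begin{equation}\label{sec}
I(W^{[N]\setminus d_k};Z_{\lambda_k},T_k,\mathbf X)=0.
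\end{equation}
For a single session, this is the secrecy constraint of \cite{MR}.

A scheme has rate $R$ if $H(X_\bd)\le R$ in every session, for every $\bd\in\mathcal D$ and every association with profile $\bL$. Let $R^*_N(M,\bL)$ be the infimum of the rates of reusable schemes, over all $B$. The caching parameter is
\begin{equation*}
t=\frac{\Lambda M}{M+N}.
\end{equation*}

We recall the scheme of \cite{MR} for integer $t$. Each file is independently encoded into shares $S^n_{\mathcal T}$ of size $1/\binom{\Lambda-1}{t}$, indexed by the $t$-subsets $\mathcal T$ of $[\Lambda]$. Helper $\lambda$ stores the shares with $\lambda\in\mathcal T$. These reveal nothing, while all the shares together determine the file. Delivery proceeds in rounds with at most one user per helper. For each $(t+1)$-set $\mathcal Q$ of helpers that has a user in the round, the server sends the sum of the shares $S^{d_k}_{\mathcal Q\setminus\{\lambda_k\}}$ of these users, plus a pad that belongs to their keys. The rate is
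\begin{equation}\label{MRrate}
R^s(\bL)=\sum_{r=1}^{\Lambda}c_r\cL_r,\qquad c_r=\binom{\Lambda-r}{t}\Big/\binom{\Lambda-1}{t}.
\end{equation}
We call these memory-rate pairs the \emph{corner points}. For the uniform profile $\bL_{\mathrm{unif}}=(K/\Lambda,\dots,K/\Lambda)$, the rate is $K/(t+1)$. Every message has its own fresh pad, so the broadcasts of other sessions are independent noise to a user. Hence the scheme is reusable.

\section{Proposed Converse}\label{sec3}
In this section the profile is uniform, with $L=K/\Lambda$ users per helper, and $N\ge2$. We write $\bd=(a_1,\dots,a_\Lambda)$, where $a_\lambda\in[N]^L$ lists the requests at helper $\lambda$ and $W^{a_\lambda}$ denotes the requested files. An example shows the idea and the obstacle.

\emph{Example 1:} In the scheme of \cite{MR}, each share is held at $t$ helpers, each pad is held by users at $t+1$ helpers, and the rate equals the joint entropy of the keys. This suggests proving that keys can overlap only one step more than caches. For a single demand vector, however, this is false. Let $L=1$ and let $S$ and $T$ be independent uniform strings. Store $Z_\lambda=S\oplus W^{d_\lambda}$, give every user the key $T$, and send $S\oplus T$. The caches are mutually independent, yet all $\Lambda$ keys coincide. A proof must therefore use many demand vectors together.

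The proof has four steps. We show that the keys are functions of the caches and the requested files, define a measure of overlap, bound the overlap of the keys for an average demand, and sum this bound over all levels of overlap.

\subsection{Keys as Functions of the Caches}
\begin{lem}\label{lem1}
For every reusable scheme of rate $R$ there are a random variable $U_0$ and tuples $P(\bd)=(P_1(\bd),\dots,P_\Lambda(\bd))$, $\bd\in\mathcal D$, such that the following hold with $h=1$, for all $\lambda$ and $\bd$.
\begin{enumerate}[(C1)]
\item $H(Z_\lambda)\le M$ and $H(W\mid Z_\lambda,U_0)\ge hN$.
\item Given $(U_0,Z_\lambda)$, each of $P_\lambda(\bd)$ and $W^{a_\lambda}$ is a function of the other.
\item $H(P(\bd))\le R$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Fix an association and run one session for each $\bd\in\mathcal D$. Let $U_0$ be the list of all broadcasts, and let $P_\lambda(\bd)$ be the list of keys at helper $\lambda$ in session $\bd$.

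For each $n$, some user at helper $\lambda$ decodes $W^n$ in some session. By \eqref{dec} and \eqref{sec}, $W^{[N]\setminus n}$ is independent of $(W^n,Z_\lambda,U_0)$. Using this for $n=2$ and $n=1$, both terms in
\begin{equation*}
I(W;Z_\lambda,U_0)=I(W^1;Z_\lambda,U_0)+I(W^{[N]\setminus1};Z_\lambda,U_0|W^1)
\end{equation*}
vanish. This gives (C1). For a user $k$ at helper $\lambda$ in session $\bd$, it follows that
\begin{align*}
1&=H(W^{d_k}|Z_\lambda,X_\bd)=I(W^{d_k};T_k|Z_\lambda,X_\bd)\\
&\le1-H(T_k|Z_\lambda,X_\bd,W^{d_k}).
\end{align*}
So $T_k$ is a function of $(Z_\lambda,X_\bd,W^{d_k})$. Together with \eqref{dec}, this gives (C2). Finally, $P(\bd)$ is independent of $(W,Z)$ and is a function of $(W,Z,X_\bd)$. Hence $H(P(\bd))=H(P(\bd)|W,Z)\le H(X_\bd)\le R$.
\end{IEEEproof}

That a unit cache is determined by the broadcast and the requested file was observed in \cite{FLK1}, for a network without helpers. Reuse allows us to condition on all the broadcasts at once. The rest of this section uses only (C1)--(C3), and allows any $h\in(0,1]$.

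\subsection{Measuring Overlap}
A \emph{tuple} is a random variable $Y=(Y_1,\dots,Y_\Lambda)$ with one component per helper. For $\sigma\ge0$ and a random variable $C$, define the \emph{excess}
\begin{equation}\label{psi}
\psi_\sigma(Y|C)=\max_Q\Big\{\sum_\lambda I(Q;Y_\lambda|C)-\sigma I(Q;Y|C)\Big\},
\end{equation}
where $Q$ ranges over all random variables jointly distributed with $(Y,C)$. A constant $Q$ shows that $\psi_\sigma\ge0$. Zero excess means that no information about $Y$ is seen by more than $\sigma$ components on average. This is the information-theoretic form of hypercontractivity \cite{AG,Nair}.

For each value of $C$, the expression in \eqref{psi} is the average over $Q$ of a continuous function of the conditional law of $Y$. So the maximum is attained, by Carath\'eodory's theorem and compactness. The expression depends only on the law of $(Q,Y,C)$. We may therefore take $Q$ to be \emph{generated from} $(Y,C)$, meaning that it is independent of all previously defined variables given $(Y,C)$. This is the copying step of \cite{ZY}. If $Q$ attains the maximum, then
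\begin{equation}\label{peel}
\psi_\sigma(Y|C,Q)=0.
\end{equation}
Otherwise, by the chain rule, some pair $(Q,Q')$ would give a larger value in \eqref{psi}.

\begin{lem}\label{lem2}
The excess has the following properties.
\begin{enumerate}[(i)]
\item Let $\sigma\ge1$ and $\psi_{\sigma-1}(Z|U)=0$, and let $E$ determine $U$. If $Y_\lambda$ is a function of $(Z_\lambda,E)$ for all $\lambda$ except one index $j$, then
\begin{equation*}
\psi_\sigma(Y|E)\le(\sigma-1)H(E|U).
\end{equation*}
\item Let $Y^1,\dots,Y^m$ be tuples and $\bar Y_\lambda=(Y^1_\lambda,\dots,Y^m_\lambda)$. Then
\begin{multline*}
\sum_i\psi_\sigma(Y^i|E)\le\psi_\sigma(\bar Y|E)\\
+\sum_\lambda\Big[\sum_iH(Y^i_\lambda|E)-H(\bar Y_\lambda|E)\Big].
\end{multline*}
\item Let $A$ and $Y$ be tuples, and let $E$ determine $(A,C)$. Then
\begin{multline*}
\psi_\sigma(Y|C)\le\psi_\sigma(A|C)+\psi_\sigma(Y|E)\\
+\sum_\lambda I(Y_\lambda;E|A_\lambda,C).
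\end{multline*}
\end{enumerate}
\end{lem}
\begin{IEEEproof}
(i) For $Q$ generated from $(Y,E)$, we have $I(Q;Z|E)\le I(Q;Y|E)$. Hence
\begin{align*}
\sum_{\lambda\ne j}I(Q;Y_\lambda|E)&\le\sum_\lambda I(Q,E;Z_\lambda|U)\\
&\le(\sigma-1)I(Q,E;Z|U)\\
&\le(\sigma-1)\big[H(E|U)+I(Q;Y|E)\big].
\end{align*}
Add $I(Q;Y_j|E)\le I(Q;Y|E)$.

(ii) Generate a maximizer $Q^i$ from $(Y^i,E)$ for each $i$ in turn, and put $Q=(Q^1,\dots,Q^m)$. Since $H(Q|\bar Y,E)=\sum_iH(Q^i|Y^i,E)$, subadditivity gives
\begin{align*}
I(Q;\bar Y|E)&\le\sum_iI(Q^i;Y^i|E),\\
I(Q;\bar Y_\lambda|E)&\ge H(\bar Y_\lambda|E)-\sum_iH(Y^i_\lambda|Q^i,E).
\end{align*}
Use this $Q$ in the definition of $\psi_\sigma(\bar Y|E)$.

(iii) Let $Q$ be generated from $(Y,C)$. By the chain rule,
\begin{align*}
I(Q;Y_\lambda|C)&\le I(Q;A_\lambda|C)+I(Q,E;Y_\lambda|A_\lambda,C)\\
&=I(Q;A_\lambda|C)+I(Q;Y_\lambda|E)\\
&\quad+I(Y_\lambda;E|A_\lambda,C).
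\end{align*}
Sum over $\lambda$ and bound the first two sums by \eqref{psi}. It remains to note that
\begin{equation*}
I(Q;A|C)+I(Q;Y|E)\le I(Q;E,Y|C)=I(Q;Y|C).
\end{equation*}
\end{IEEEproof}

\subsection{From the Overlap of Caches to the Overlap of Keys}
Fix $1\le\sigma\le\Lambda+1$ and a variable $U$ with $\psi_{\sigma-1}(Z|U)=0$. Lemma \ref{lem2}(i) handles demands that vary at only one helper. We now let them vary at all helpers, one helper at a time.

Let $C$ determine $U$, and let $0\le j\le\Lambda$. A \emph{$j$-array over $C$} is a family of tuples $Y(a)$, indexed by $a=(a_1,\dots,a_j)\in([N]^L)^j$, such that $Y_\lambda(a)$ is a function of
\begin{equation*}
(C,Z_\lambda,W^{a_\lambda})\ \text{ if }\lambda\le j,\qquad(C,Z_\lambda)\ \text{ if }\lambda>j.
\end{equation*}
The function may depend on all of $a$. The array has \emph{size at most $\kappa$} if $H(C|U)\le\kappa$ and $H(Y(a))\le\kappa$ for all $a$. Below, entropies are computed for fixed indices, and $\EE$ averages over independent uniform indices.

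\begin{lem}\label{lem3}
For all $j$ and all $\kappa,\epsilon>0$ there is a number $F_j(\kappa,\epsilon)$, which otherwise depends only on $K$ and $\Lambda$, with the following property. For every $j$-array over $C$ of size at most $\kappa$, there is a variable $C'$ that determines $C$ and satisfies
\begin{equation*}
H(C'|U)\le F_j(\kappa,\epsilon),\qquad\EE\,\psi_\sigma(Y(a)|C')\le\epsilon.
\end{equation*}
\end{lem}

What matters is that $F_j$ does not depend on $N$, $M$ or $B$. The proof conditions on random samples until further samples are nearly independent, a device familiar from \cite{RT}.

\begin{IEEEproof}
We use induction on $j$. For $j=0$ there is one tuple $Y$, and $C'=(C,Y)$ works with $F_0=2\kappa$. Let $j\ge1$. Write $a=(b,e)$, where $b=(a_1,\dots,a_{j-1})$ and $e=a_j$, and write $W^b$ for the files listed in $b$.

\emph{1) Choice of scale.} Put $\gamma=\epsilon/6$. For integers $r\ge0$, define
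\begin{gather*}
\kappa_r=(r+1)(\kappa+K),\qquad G_r=F_{j-1}(\kappa_r,\gamma)+\kappa_r,\\
m_r=\lceil\Lambda G_r/\gamma\rceil.
\end{gather*}
Draw $b,e_1,e_2,\dots$ independently and uniformly, and let
\begin{equation*}
\eta(r)=\EE\sum_\lambda H\big(Y_\lambda(b,e_{r+1})\,\big|\,C,(Y_\lambda(b,e_i))_{i\le r}\big).
\end{equation*}
The $e_i$ are exchangeable, so $\eta$ is non-increasing. Also $0\le\eta\le\Lambda\kappa$. Start at $r=0$ and repeatedly replace $r$ by $r+m_r$. In one of the first $\lceil\Lambda\kappa/\gamma\rceil$ steps,
\begin{equation}\label{flat}
\eta(r)-\eta(r+m_r)\le\gamma.
\end{equation}
Fix this $r$ and put $m=m_r$. Then $r\le r^*$, where $r^*$ depends only on $j,\kappa,\epsilon,K$ and $\Lambda$.

\emph{2) The first $r$ samples.} Fix $e_1,\dots,e_r$ and put $A_\lambda(b)=(Y_\lambda(b,e_i))_{i\le r}$. As $b$ varies, these tuples form a $(j-1)$-array over $(C,W^{e_1},\dots,W^{e_r})$ of size at most $\kappa_r$. The induction hypothesis gives a variable $C'$, which depends on $e_1,\dots,e_r$ but not on $b$, such that
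\begin{equation}\label{ind}
H(C'|U)\le F_{j-1}(\kappa_r,\gamma),\quad\EE_b\,\psi_\sigma(A(b)|C')\le\gamma.
\end{equation}
Put $E=(C',A(b),W^b)$. Since $H(A(b),W^b)\le r\kappa+K\le\kappa_r$, we have $H(E|U)\le G_r$.

\emph{3) The next $m$ samples.} Let $Y^i=Y(b,e_{r+i})$ for $i\in[m]$, and form $\bar Y$ as in Lemma \ref{lem2}(ii). By the chain rule and \eqref{flat},
\begin{align*}
\EE\sum_\lambda H(\bar Y_\lambda|E)&\ge\EE\sum_\lambda H(\bar Y_\lambda|A_\lambda(b),C)-\Lambda G_r\\
&=\sum_{i=0}^{m-1}\eta(r+i)-\Lambda G_r\\
&\ge m(\eta(r)-2\gamma).
\end{align*}
The variable $E$ does not depend on $e_{r+1},\dots,e_{r+m}$, so all the $Y^i$ contribute equally on average. Therefore
\begin{align}
\eta(r)-2\gamma&\le\frac1m\EE\sum_\lambda H(\bar Y_\lambda|E)\le\EE\sum_\lambda H(Y^1_\lambda|E)\nonumber\\
&\le\EE\sum_\lambda H(Y^1_\lambda|A_\lambda(b),C')\le\eta(r).\label{sand}
\end{align}
Each inequality in \eqref{sand} thus has a gap of at most $2\gamma$.

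\emph{4) Combination.} For $\lambda\ne j$, $\bar Y_\lambda$ is a function of $(Z_\lambda,E)$. Lemma \ref{lem2}(i) gives $\psi_\sigma(\bar Y|E)\le\Lambda G_r\le m\gamma$. Lemma \ref{lem2}(ii) and the second gap in \eqref{sand} then give
\begin{equation*}
\EE\,\psi_\sigma(Y^1|E)\le3\gamma.
\end{equation*}
The third gap in \eqref{sand} equals $\EE\sum_\lambda I(Y^1_\lambda;E|A_\lambda(b),C')$. Hence Lemma \ref{lem2}(iii) and \eqref{ind} give
\begin{equation*}
\EE\,\psi_\sigma(Y^1|C')\le\gamma+3\gamma+2\gamma=\epsilon.
\end{equation*}
Choose $e_1,\dots,e_r$ for which the average over $(b,e_{r+1})$ is at most $\epsilon$. The lemma follows with $F_j(\kappa,\epsilon)=\max_{r\le r^*}F_{j-1}(\kappa_r,\gamma)$.
\end{IEEEproof}

\subsection{Calculation of the Bound}
The caches need not have a single level of overlap. We reveal their contents gradually, with the most widely shared information first. This is an entropic analogue of the Harder--Narasimhan filtration \cite{HN}.

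\begin{prop}\label{prop1}
For all $K$, $\Lambda$ and $\delta>0$ there is an $N_0$ such that, for all $N\ge N_0$ and all $M$, $B$ and $h\in(0,1]$, conditions (C1)--(C3) imply
\begin{equation}\label{core}
R\ge\frac{Kh(hN+M)}{hN+(\Lambda+1)M}-\delta.
\end{equation}
\end{prop}
\begin{IEEEproof}
We may assume that $R\le K$. Let $P(\bd)$ be constant for $\bd\notin\mathcal D$. By (C2) and (C3), if $U$ determines $U_0$, the tuples $P(\bd)$, $\bd\in[N]^K$, form a $\Lambda$-array over $C=U$ of size at most $K$. Fix a positive integer $J$, and put
\begin{gather*}
\epsilon=J^{-2},\qquad F=F_\Lambda(K,\epsilon),\\
p_i=1-i/J\quad(0\le i\le J),\qquad p_{J+1}=0.
\end{gather*}

\emph{1) The filtration.} For $i=1,\dots,J$, generate from $(Z,U_{i-1})$ a variable $Q_i$ that attains $\psi_{\Lambda p_i}(Z|U_{i-1})$. By \eqref{peel}, Lemma \ref{lem3} applies with $C=U=(U_{i-1},Q_i)$ and $\sigma=\Lambda p_i+1$. It gives a variable $U_i$ that determines $(U_{i-1},Q_i)$ and satisfies
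\begin{align}
H(U_i|U_{i-1},Q_i)&\le F,\label{small}\\
\EE\,\psi_{\Lambda p_i+1}(P(\bd)|U_i)&\le\epsilon.\label{exc}
\end{align}
Inequality \eqref{exc} also holds for $i=0$, because $\psi_\sigma=0$ whenever $\sigma\ge\Lambda$. Put $U_{J+1}=(U_J,W,Z)$, and define
\begin{equation*}
h_i=\frac1{\Lambda N}\sum_\lambda H(W|Z_\lambda,U_i),\qquad\omega_i=h_{i-1}-h_i.
\end{equation*}
The numbers $\omega_1,\dots,\omega_{J+1}$ are non-negative, and their sum is $h_0\in[h,1]$.

\emph{2) The memory.} For $i\in[J]$, let
\begin{equation*}
u_i=I(Q_i;Z|U_{i-1}),\qquad z_i=\frac1\Lambda\sum_\lambda I(Q_i;Z_\lambda|U_{i-1}).
\end{equation*}
The chain rule gives $\sum_iz_i\le M$. The excess attained by $Q_i$ is non-negative, so $z_i\ge p_iu_i$. Since $Q_i$ is generated from $(Z,U_{i-1})$,
\begin{align*}
I(Q_i;W|Z_\lambda,U_{i-1})&\le I(Q_i;Z|Z_\lambda,U_{i-1})\\
&=u_i-I(Q_i;Z_\lambda|U_{i-1}).
\end{align*}
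With \eqref{small}, this yields $N\omega_i\le u_i-z_i+F$.

For $i\ge1$ put $\theta_i=p_i/(1-p_i)$, so that $\theta_i\le J$ and $\theta_{J+1}=0$. The inequality $z_i\ge p_iu_i$ is equivalent to $\theta_i(u_i-z_i)\le z_i$. Hence
\begin{equation}\label{mem}
\sum_{i=1}^{J+1}\omega_i\theta_i\le\frac{M+J^2F}{N}.
\end{equation}

\emph{3) The rate.} Let
\begin{equation*}
x_i=\EE\,H(P(\bd)|U_i),\qquad f_i=\EE\sum_\lambda H(P_\lambda(\bd)|U_i).
\end{equation*}
Then $x_0\le R$ and $x_{J+1}=f_{J+1}=0$. For $\bd\in\mathcal D$, (C2) gives $H(P_\lambda(\bd)|U_i)\ge H(W^{a_\lambda}|Z_\lambda,U_i)$. Given $\bd\in\mathcal D$, the entries of $a_\lambda$ form a uniform $L$-subset of $[N]$. By Han's inequality \cite{Han}, the average of the last entropy is at least $\frac LNH(W|Z_\lambda,U_i)$. Thus
\begin{equation}\label{fh}
f_i\ge\pi Kh_i,\qquad\pi=|\mathcal D|/N^K\ge1-K^2/N.
\end{equation}

Put $w_i=1/(\Lambda p_i+1)$. Use $Q=U_{i+1}$ in the definition of the excess in \eqref{exc}. For $0\le i\le J$, this gives
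\begin{equation*}
x_i-x_{i+1}\ge w_i(f_i-f_{i+1})-\epsilon.
\end{equation*}
We add these inequalities and sum by parts. The $w_i$ are non-decreasing, so \eqref{fh} can be substituted:
\begin{align}
R+\frac2J&\ge w_0f_0+\sum_{i=1}^J(w_i-w_{i-1})f_i\nonumber\\
&\ge\pi K\sum_{i=1}^{J+1}w_{i-1}\omega_i\nonumber\\
&\ge K\sum_{i=1}^{J+1}w_i\omega_i-\frac{K\Lambda}J-\frac{K^3}N.\label{rate}
\end{align}
The last step uses $w_i-w_{i-1}\le\Lambda/J$ and $\sum_iw_{i-1}\omega_i\le1$.

\emph{4) Convexity.} For $i\ge1$ we have $w_i=\rho(\theta_i)$, where
\begin{equation*}
\rho(\theta)=\frac{1+\theta}{1+(\Lambda+1)\theta}.
\end{equation*}
On $\theta\ge0$, the function $\rho$ is positive, decreasing, convex and $\Lambda$-Lipschitz. Jensen's inequality, \eqref{mem} and $h_0\ge h$ give
\begin{align*}
\sum_iw_i\omega_i&\ge h_0\,\rho\Big(\frac{M+J^2F}{h_0N}\Big)\\
&\ge h\,\rho\Big(\frac M{hN}\Big)-\frac{\Lambda J^2F}N.
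\end{align*}
Substituting in \eqref{rate},
\begin{equation*}
R\ge Kh\,\rho\Big(\frac M{hN}\Big)-\frac{K\Lambda+2}J-\frac{K^3+K\Lambda J^2F}N.
\end{equation*}
The first term is the fraction in \eqref{core}. Choose $J$ so that the second term is at most $\delta/2$. The number $F$ now depends only on $K$, $\Lambda$ and $\delta$, so the third term is at most $\delta/2$ for all large $N$.
\end{IEEEproof}

\section{Main Results}\label{sec4}
Theorems \ref{thm1}--\ref{thm3} concern reusable schemes with fresh unit keys, as defined in Section \ref{sec2}. Write $K_\ell=\cL_1+\dots+\cL_\ell$.

\begin{thm}\label{thm1}
For all $K$, $\Lambda$ and $\delta>0$ there is an $N_0$ such that, for every $N\ge N_0$, every $M\ge0$ and every profile $\bL$,
\begin{equation}\label{main}
R^*_N(M,\bL)\ge\max_{\ell\in[\Lambda]}\frac{K_\ell}{1+\ell t/\Lambda}-\delta.
\end{equation}
\end{thm}
\begin{IEEEproof}
Take a reusable scheme of rate $R$ and fix $\ell$. Consider the $\ell$ associations that assign the loads $\cL_1,\dots,\cL_\ell$ to helpers $1,\dots,\ell$ in the $\ell$ cyclic orders. Regard one session of each as a single session of the network formed by these $\ell$ helpers. In each of them, the users at the other helpers request arbitrary files that keep the demands distinct, and their keys count as randomness of the server.

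This is a reusable scheme with $K_\ell$ users at every helper and rate at most $\ell R$. Lemma \ref{lem1} and Proposition \ref{prop1} with $h=1$ give, for large $N$,
\begin{equation*}
\ell R\ge\frac{\ell K_\ell(N+M)}{N+(\ell+1)M}-\delta=\frac{\ell K_\ell}{1+\ell t/\Lambda}-\delta.
\end{equation*}
There are finitely many pairs $(\ell,K_\ell)$, so one $N_0$ serves for all of them.
\end{IEEEproof}

\begin{thm}\label{thm2}
Let $\Lambda$ divide $K$, and let $t\in\{0,1,\dots,\Lambda-1\}$. Then
\begin{equation}
\lim_{N\to\infty}R^*_N\Big(\frac{Nt}{\Lambda-t},\bL_{\mathrm{unif}}\Big)=\frac K{t+1}.
\end{equation}
\end{thm}
\begin{IEEEproof}
Take $\ell=\Lambda$ in \eqref{main}. The scheme of \cite{MR} is reusable and achieves $K/(t+1)$.
\end{IEEEproof}

\emph{Example 2:} Let $K=30$ and $\Lambda=6$, with five users per helper. For $t=1,2,3$, the optimal rates of reusable schemes tend to $15$, $10$ and $7.5$. The cut-set bound of \cite{PNR} tends to $9$, $5$ and $5$.

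\begin{rem}
For $\Lambda=K$, the scheme of \cite{MR} has the performance of the dedicated-cache scheme of \cite{RPKP} with cache size $M+1$. Theorem \ref{thm2} shows that these corner points are asymptotically optimal among reusable schemes that keep $M$ units fixed and use one unit for a fresh key.
\end{rem}

\begin{rem}
For the uniform profile and non-integer $t<\Lambda-1$, memory sharing exceeds the limiting lower bound $K/(t+1)$ by a factor of at most $1+0.26/(\lfloor t\rfloor+1)$.
\end{rem}
\begin{IEEEproof}
Write $t=m+\beta$ with $m=\lfloor t\rfloor$. Use parameter $m$ on a fraction $(1-\beta)(\Lambda-m)/(\Lambda-t)$ of each file, and $m+1$ on the rest. The memory is $Nt/(\Lambda-t)$, and the rate is
\begin{equation*}
\frac K{t+1}\Big[1+\frac{(\Lambda+1)\beta(1-\beta)}{(\Lambda-t)(m+1)(m+2)}\Big].
\end{equation*}
Since $\Lambda\ge m+2$, we have $\frac{\Lambda+1}{\Lambda-t}\le\frac{m+3}{2-\beta}$. Finally, $\frac{\beta(1-\beta)}{2-\beta}\le3-2\sqrt2$ and $\frac{m+3}{m+2}\le\frac32$.
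\end{IEEEproof}

\begin{rem}
For every profile and every integer $t$, the rate \eqref{MRrate} is less than twice the limiting lower bound in \eqref{main}.
\end{rem}
\begin{IEEEproof}
Let $\underline R$ be the maximum in \eqref{main}, and put $c_{\Lambda+1}=0$. The $c_r$ are non-increasing, $c_1=1$, and $\sum_rc_r=\Lambda/(t+1)$. Hence
\begin{align*}
R^s(\bL)&=\sum_\ell(c_\ell-c_{\ell+1})K_\ell\\
&\le\underline R\sum_\ell(c_\ell-c_{\ell+1})\Big(1+\frac{\ell t}\Lambda\Big)=\underline R\,\frac{2t+1}{t+1}.
\end{align*}
\end{IEEEproof}

The terms with $\ell<\Lambda$ in \eqref{main} can also be tight. The placement that shows this uses symmetric polynomials, as in the key distribution scheme of \cite{Blundo}. Polynomial codes are used in \cite{Tun} for the same purpose of coping with absent users, without secrecy.

\begin{thm}\label{thm3}
Suppose that $\ell$ helpers have $K/\ell$ users each and the others have none. The occupied helpers are not known at placement. For $\tau\in[\ell-1]$,
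\begin{equation}
\lim_{N\to\infty}R^*_N\Big(\frac{N\tau}{\ell-\tau},\bL\Big)=\frac K{\tau+1}.
\end{equation}
\end{thm}
\begin{IEEEproof}
Here $\ell t/\Lambda=\tau$, so \eqref{main} gives the lower bound.

For achievability, take distinct elements $\alpha_1,\dots,\alpha_\Lambda$ of a large field $\mathbb F$ of characteristic two. Let $\mathcal P$ be the space of symmetric polynomials in $\tau$ variables with degree at most $\ell-\tau$ in each. Its dimension is $\binom\ell\tau$. Let $\mathcal S$ be any set of $\ell$ helpers. For a $\tau$-subset $\mathcal T\subseteq\mathcal S$, write $\alpha_{\mathcal T}=(\alpha_\lambda)_{\lambda\in\mathcal T}$. The polynomial
\begin{equation*}
\prod_{i=1}^\tau\prod_{\lambda\in\mathcal S\setminus\mathcal T}(y_i-\alpha_\lambda)
\end{equation*}
is nonzero at $\alpha_{\mathcal T}$ and vanishes at the points of all other $\tau$-subsets of $\mathcal S$. So the values $g(\alpha_{\mathcal T})$, $\mathcal T\subseteq\mathcal S$, are coordinates for $g\in\mathcal P$.

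The restriction $g(\alpha_\lambda,\cdot)$ has $\binom{\ell-1}{\tau-1}$ coefficients. For $\lambda\in\mathcal S$, it determines the equally many coordinates with $\lambda\in\mathcal T$, and is therefore equivalent to them. The kernel of the restriction map has dimension $D=\binom{\ell-1}\tau$. For large $\mathbb F$, there is a linear map $\Gamma:\mathcal P\to\mathbb F^D$ that is bijective on all $\Lambda$ kernels, since this asks only that $\Lambda$ nonzero polynomials in its entries do not vanish.

View $W^n$ as an element of $\mathbb F^D$. Independently for each $n$, draw $g^n$ uniformly subject to $\Gamma g^n=W^n$, and store $g^n(\alpha_\lambda,\cdot)$ in helper $\lambda$. By the choice of $\Gamma$, each helper's content is independent of the files. Its size is $N\tau/(\ell-\tau)$.

When $\mathcal S$ is the occupied set, use the keys and the delivery recalled in Section \ref{sec2} on these $\ell$ helpers, with shares $S^n_{\mathcal T}=g^n(\alpha_{\mathcal T})$. Beyond its helper's content, a user sees only the missing shares of its own file and independent uniform symbols. The scheme is thus correct and reusable, and its rate is $K/(\tau+1)$.
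\end{IEEEproof}

For example, with $\Lambda=6$, $\ell=2$ and $M=N$, the limit is $K/2$, whereas \eqref{MRrate} equals $0.7K$. So the scheme of \cite{MR} is not optimal for every profile.

Finally, consider ordinary coded caching, with one session, no keys and no secrecy. Call a zero-error scheme \emph{separable} if, for every $\bd\in\mathcal D$ and every user $k$, there is a function $g_k(X_\bd)$ such that each of $g_k(X_\bd)$ and $W^{d_k}$ determines the other given $Z_{\lambda_k}$. This holds whenever the decoders have the additive form
\begin{equation*}
W^{d_k}=g_k(X_\bd)+g'_k(Z_{\lambda_k})
\end{equation*}
in some group, where $g_k$ and $g'_k$ are arbitrary functions that may depend on $\bd$. Every linear scheme is separable, but the placement and the encoder of a separable scheme need not be linear.

\begin{thm}\label{thm4}
For all $K$, $\Lambda$ and $\delta>0$ there is an $N_0$ such that, for $N\ge N_0$ and $M<N$, every separable scheme for the uniform profile has rate
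\begin{equation}
R\ge\frac{K(1-M/N)}{1+\Lambda M/N}-\delta.
\end{equation}
\end{thm}
\begin{IEEEproof}
Let $U_0$ be constant, and let $P_\lambda(\bd)$ list the values $g_k(X_\bd)$ of the users at helper $\lambda$. Then (C1)--(C3) hold with $h=1-M/N$. Apply Proposition \ref{prop1}.
\end{IEEEproof}

For integer $\Lambda M/N$, the fraction in Theorem \ref{thm4} is the rate achieved in \cite{PUE}, and in \cite{MN} when $\Lambda=K$. Both schemes are linear. A scheme that improves on these points by a fixed amount for arbitrarily large libraries must therefore use decoders that are not separable, whatever its placement.

\section{Conclusion}\label{sec5}
We showed that, for the uniform profile and large libraries, no helper placement improves on the corner points of the scheme of Meel and Rajan, provided that the helpers are reusable and the users hold fresh unit keys. These two conditions make the keys functions of the caches and the requested files, given the broadcasts. After a bounded amount of information is revealed, such keys can overlap on average only one step more than the caches do.

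Several questions remain open. The proof does not cover schemes that are secretive for a single session only, which is the original formulation in \cite{MR}. Nor does it cover larger keys, or keys that depend on the helper contents. The threshold $N_0$ comes from nested recursions and is extremely large, so the results are limit statements. Lastly, the exact rate is not determined between the corner points or for general profiles.

\end{document}
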